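# Convexity Characterizes Learnable Competition Among Prediction Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that sells predictions is often rewarded according to how its accuracy ranks against that of its rivals. We ask when an equilibrium of such a market can be learned from a sample of users. Each of $N$ players has a hypothesis class of pseudo-dimension at most $d$, and a user selects the $k$-th most accurate player with probability $w_k$. We prove that approximate Nash equilibria are PAC learnable if and only if the sequence $w_1\ge\dots\ge w_N$ is convex. For convex rules, including "the closest prediction wins", the sample size is linear in $d$ and polynomial in $N$ and $1/\epsilon$, even though payoffs do not converge uniformly. For every other rule, there are classes of pseudo-dimension at most 9 for which no sample size suffices. In these games equilibria exist, best responses are learnable, and any proposed equilibrium can be tested on a small sample.

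## 1 Introduction

A learner who works alone can choose a nearly optimal predictor from a sample whose size depends only on the dimension of her hypothesis class. A learner in a market has a different goal: her revenue depends on the predictions of the other companies, and theirs depend on hers. It is natural to ask whether bounded dimension still lets the market find a stable outcome from data.

Ben-Porat and Tennenholtz [1, 2] posed this question and answered it positively for *satisficing* users, who choose uniformly among all sufficiently accurate predictions. They singled out users who choose the *closest* prediction as a fundamental case left open [1, Section 5]. Both ingredients of their analysis fail there. Pure equilibria need not exist, and payoffs need not converge uniformly (Example 1).

We study all users who choose by rank. Such a user orders the players by their errors and picks the $k$-th with probability $w_k$. He may take the closest prediction, take the closer of two random offers, or pick at random from the best two. We allow mixed strategies and ask:

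- Does bounded pseudo-dimension suffice to learn an equilibrium when the closest prediction wins?
- Can competition make equilibria unlearnable by every algorithm, although each player's own problem is learnable?

Both answers are positive, and the boundary between the two phenomena is the convexity of $w$. The first two users above create learnable markets. The third does not, already with three players.

**Related work.** The closest work is [1, 2]. The later version [2] returns to the closest-prediction rule and reports that its guarantees on learning and pure equilibria are lost there. The negative example of [1, Section 4] uses a class of infinite dimension and shows that a particular empirical equilibrium fails to generalize. Our lower bound uses constant dimension and applies to all algorithms.

Learning a single best response under the closest-prediction rule was studied in [3], following dueling algorithms [4]. Related markets with known distributions are analyzed in [5, 6, 7], and rank-based rewards are classical in spatial competition [8]. Equilibria over infinite classes have been computed under bounds on sequential dimensions [9] or on the Rademacher complexity of the joint payoff class [10]. Bounded pseudo-dimension implies neither bound.

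We use several known ideas. Montasser [11] and Hanneke and Shaeiri [12] use bagging to overcome a failure of uniform convergence in adversarially robust learning, the latter with half-samples. Our entropy argument is modeled on correlation rounding [13]. We also use the extremality of comonotone sums [14] and the PAC-Bayesian change of measure [15]. The vector field in our lower bound is in the tradition of Hirsch, Papadimitriou and Vavasis [16].

**Our contribution.** First, we give a learning algorithm for every convex rule (Theorem 1). For two players it attains the optimal rate $d/\epsilon^2$ of a single agnostic learner. Second, we show that every non-convex rule requires $\Omega(\log|\mathcal H_i|)$ examples at constant pseudo-dimension and constant accuracy (Theorem 2). This matches the union bound over all profiles, so bounded dimension is of no help. Together, the two theorems classify all rank-based rules (Corollary 1).

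## 2 Problem definition

**Game theory.** There are $N\ge2$ players, and player $i$ has a strategy space $\mathcal H_i$. A *profile* $\mathbf p=(p_1,\dots,p_N)$ consists of finitely supported distributions on these spaces, from which the players draw independently. It is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if no player gains more than $\epsilon$ by deviating.

**Learning theory.** A class $H\subseteq\mathbb R^{\mathcal X}$ pseudo-shatters $x_1,\dots,x_m$ if, for some $r_1,\dots,r_m$, the vectors $(\operatorname{sign}(h(x_t)-r_t))_t$ with $h\in H$ include all of $\{\pm1\}^m$. The largest such $m$ is $\operatorname{Pdim}(H)$. For a class $F$ of real functions and uniform $s\in\{\pm1\}^m$, let
$$\mathfrak R_m(F)=\sup_{z_1,\dots,z_m}\mathbb E_s\sup_{f\in F}\frac1m\sum_t s_tf(z_t).$$
We assume the usual measurability conditions. We use the following facts, in which $C\ge 2$ is an absolute constant. The first is [2, Lemma 3.1], and the others are standard [17, 18].

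- **(F1)** If $\operatorname{Pdim}(H)\le d$, the functions $(x,y,t)\mapsto\mathbf 1[|h(x)-y|\le t]$, $h\in H$, form a class of VC dimension at most $10d$.
- **(F2)** A binary class of VC dimension at most $v$ has $\mathfrak R_m\le C\sqrt{v/m}$. For every distribution and every $\beta\in(0,1)$, it has an $L^1$ cover of radius $\beta$ and size at most $(C/\beta)^v$.
- **(F3)** $\mathfrak R_m$ is subadditive. It does not increase under taking convex hulls or composing with a 1-Lipschitz map. On an i.i.d. sample of size $m$, the expected supremum of true mean minus empirical mean, or the reverse, is at most $2\mathfrak R_m$.
- **(F4)** If $Y$ is a function of $m$ independent variables, each of which can change it by at most $2/m$, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2/(2m)}$.
- **(F5)** For distributions $\nu,\nu_0$ and bounded $f$, we have $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$.

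### 2.1 Model

A game is specified as follows.

1. A user is a pair $(x,y)\in\mathcal X\times\mathbb R$ drawn from an unknown distribution $\mathcal D$.
2. Player $i$ has a known class $\mathcal H_i\subseteq\mathbb R^{\mathcal X}$ with $\operatorname{Pdim}(\mathcal H_i)\le d$, where $d\geq1$.
3. A *rule* is a probability vector $w_1\ge\dots\ge w_N$. The player with the $k$-th smallest error $|h_i(x)-y|$ receives $w_k$. Ties are broken uniformly at random.

The rule is *convex* if $2w_k\le w_{k-1}+w_{k+1}$ for all $1<k<N$, and *affine* if all of these are equalities.

To break ties, we attach an independent uniform permutation $\tau$ of $[N]$ to each user, including the sampled ones, and write $z=(x,y,\tau)$. The *score* of player $i$ is $e_i(z,h)=(|h(x)-y|,\tau(i))$, ordered lexicographically. If she plays $g\in\mathcal H_i$ while the others follow $\mathbf p$, she earns
$$u_i(z;g,\mathbf p)=\mathbb E_{\mathbf h\sim\mathbf p}\,w_{1+|\{j\ne i\,:\,e_j(z,h_j)<e_i(z,g)\}|},\qquad \pi_i(g,\mathbf p)=\mathbb E_z\,u_i(z;g,\mathbf p).$$
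Payoffs sum to one, so the sum of the players' largest gains from deviating is
$$\operatorname{Gap}(\mathbf p)=\sum_{i=1}^N\sup_{g\in\mathcal H_i}\pi_i(g,\mathbf p)-1 .$$
A profile with gap at most $\epsilon$ is an $\epsilon$-NE. We write $\pi_i^{\mathcal S}$ and $\operatorname{Gap}^{\mathcal S}$ for these quantities under the uniform distribution on a sample $\mathcal S$.

We call $w$ *learnable* if for all $d,\epsilon,\delta$ there is an $m$ with the following property. For all finite classes of pseudo-dimension at most $d$, some algorithm given $m$ examples returns an $\epsilon$-NE with probability at least $1-\delta$, for every $\mathcal D$. Finiteness ensures that an equilibrium exists. Both of our theorems also cover infinite classes.

## 3 Meta algorithm and analysis

The algorithm solves the empirical game on many halves of the sample, and then lets each player mix over her resulting strategies. The analysis rests on two claims:

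- If all players follow the *same* random half, the payoffs of their best deviations sum to little more than the minimum possible. This holds for every rule.
- If the rule is convex, a mild reweighting of the halves lets the players draw them *independently*.

Proofs of the lemmas are in Appendix A.

### 3.1 Uniform convergence, one side at a time

An approximate empirical equilibrium need not generalize.

**Example 1.** Let $w=(1,0)$, and let $A_1,\dots,A_J$ list the subsets of $[n]$. The instance $(t,\zeta)$ is uniform on $[n]\times\{\pm1\}$, and its label is $\zeta(J+1)$. For $a\in[J]$, strategy $a$ of player 2 always predicts $a$. Strategy $a$ of player 1 predicts $a+\zeta/4$ if $t\in A_a$, and $a-\zeta/4$ otherwise. Both classes increase pointwise with $a$, so they have pseudo-dimension one.

If the players choose different indices, $\zeta$ decides the winner. If both choose $a$, player 1 wins exactly when $t\in A_a$. Take a sample of even size $m\ll\sqrt n$, and let $A_a$ consist of half of the sampled values of $t$. With probability at least $0.9$, the profile $(a,a)$ is an empirical $O(m^{-1/2})$-NE. In the population, player 1 earns at most $m/(2n)$ and could earn $1/2$.

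Uniform convergence does hold once we fix either the deviation or the profile. Put $\rho=CN\sqrt{10d/m}$.

**Lemma 1.** *(a) For $j\ne i$ and $g\in\mathcal H_i$, the class $\mathcal B_{ji}(g)=\{z\mapsto\mathbf 1[e_j(z,h)<e_i(z,g)]:h\in\mathcal H_j\}$ has VC dimension at most $10d$.*

*(b) For fixed $g$, $\mathfrak R_m(\{u_i(\cdot;g,\mathbf p)\}_{\mathbf p})\le\rho$. For fixed $\mathbf p$, $\mathfrak R_m(\{u_i(\cdot;g,\mathbf p)\}_{g})\le\rho$.*

Consequently, under any rule, a small sample suffices to learn a best response to a given profile and to estimate its gap.

Arrange $2m$ examples in pairs $(z_{t,+},z_{t,-})$, $t\in[m]$. Each $s\in\{\pm\}^m$ selects a half $\mathcal S_s=(z_{t,s_t})_t$, whose complement is $\mathcal S_{-s}$. Fix $\alpha\in(0,1)$, and let $\mathbf p^s$ be a profile, chosen as a function of $\mathcal S_s$ alone, that minimizes $\operatorname{Gap}^{\mathcal S_s}$ up to $\alpha$.

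Let $\nu_0$ be uniform on $\{\pm\}^m$. Given $K\ge0$, call a distribution $\nu$ on $\{\pm\}^m$ *admissible* if $\mathrm{KL}(\nu\|\nu_0)\le K$, and set
$$\Delta=2\rho+\sqrt{\frac{2\,(NK+\ln(4N/\delta))}{m}} .$$

**Lemma 2.** *Fix a profile $\mathbf p^*$. With probability at least $1-\delta/2$, every admissible $\nu$ satisfies*
$$\sum_i\sup_{g\in\mathcal H_i}\mathbb E_{s\sim\nu}\,\pi_i(g,\mathbf p^s)-1\le\operatorname{Gap}(\mathbf p^*)+\alpha+3N\Delta .$$

### 3.2 From correlated to independent play

Let $\mathbf p^\nu$ be the profile in which player $j$ plays $\mathbb E_{s\sim\nu}\,p^s_j$. Lemma 2 does not bound its gap, since under $\mathbf p^\nu$ each player draws her own $s$.

Suppose that, for each user, the order of the players did not depend on $s$. The sets of rivals who beat a given deviation would then be nested as $s$ varies. Under a convex rule, nested sets are the coupling that the deviator likes best, so independent draws could only hurt her. The next lemma obtains an approximate form of this situation by choosing $\nu$ to reduce the entropy of the order.

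**Lemma 3.** *Let $w$ be convex. There is $K=O(N^4d\,\alpha^{-3}\log^2(N/\alpha))$, depending only on $N,d,\alpha$, such that for every $\mathcal D$ and every family of profiles $(\mathbf p^s)_s$, some admissible $\nu$ satisfies*
$$\pi_i(g,\mathbf p^\nu)\le\mathbb E_{s\sim\nu}\,\pi_i(g,\mathbf p^s)+\alpha\qquad\text{for all }i\text{ and all }g\in\mathcal H_i .$$
*If $w$ is affine, $K=0$ suffices.*

### 3.3 Learning an $\epsilon$-NE with high probability

The weights in Lemma 3 depend on $\mathcal D$. We select weights using a fresh sample $\mathcal S'$ of size $m$.

**Lemma 4.** *With probability at least $1-\delta/2$, every admissible $\nu$ satisfies $|\operatorname{Gap}(\mathbf p^\nu)-\operatorname{Gap}^{\mathcal S'}(\mathbf p^\nu)|\le N\Delta$.*

> **Algorithm: Reweighted bagging of empirical equilibria**
>
> **Input:** $\epsilon,\delta\in(0,1)$.
> 1. Set $\alpha=\epsilon/(8N)$, take $K$ from Lemma 3, and take the least $m$ with $\Delta\le\alpha$.
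> 2. Draw $m$ pairs of examples and compute $\mathbf p^s$ for every $s$.
> 3. Draw $\mathcal S'$ and find an admissible $\hat\nu$ that minimizes $\operatorname{Gap}^{\mathcal S'}(\mathbf p^{\hat\nu})$.
> 4. Return $\mathbf p^{\hat\nu}$.

**Theorem 1.** *Let $w$ be convex, and let the classes, finite or infinite, have pseudo-dimension at most $d$. The algorithm uses*
$$O\!\left(\frac{N^{10}d}{\epsilon^5}\log^2\frac N\epsilon+\frac{N^2}{\epsilon^2}\log\frac1\delta\right)$$
*examples. With probability at least $1-\delta$, its output has gap at most $\inf_{\mathbf p}\operatorname{Gap}(\mathbf p)+\epsilon$. In particular, the output is an $\epsilon$-NE whenever the game has arbitrarily good approximate equilibria, as every finite game does.*

*If $w$ is affine, which includes every two-player game, the algorithm uses $O((N^4d+N^2\log(1/\delta))/\epsilon^2)$ examples.*

*Proof.* The sample size is $3m$, and $m=O((N^2d+NK+\ln(4N/\delta))/\alpha^2)$ gives both bounds. Fix $\mathbf p^*$ whose gap is within $\alpha$ of the infimum. Assume the events of Lemmas 2 and 4, and take $\nu$ from Lemma 3. Then
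$$\operatorname{Gap}(\mathbf p^{\hat\nu})\le\operatorname{Gap}(\mathbf p^{\nu})+2N\Delta\le\operatorname{Gap}(\mathbf p^*)+(N+1)\alpha+5N\Delta .$$
This exceeds the infimum by at most $(6N+2)\alpha\le\epsilon$. ∎

The two-player rate $d/\epsilon^2$ is optimal. If $w=(1,0)$, player 2 can only predict $1/2$, and the labels and $\mathcal H_1$ are binary, then the gap is the excess classification error of player 1. The usual agnostic lower bound therefore applies.

## 4 Learnability in games with a non-convex rule

**Theorem 2.** *For every non-convex rule $w$ there is $\epsilon_0>0$ such that the following hold.*

*(a) For every $n\geq1$, there are classes of size $O(n^2)$ and pseudo-dimension at most 9 with this property: any algorithm that returns an $\epsilon_0$-NE with probability at least $1/2$ for every $\mathcal D$ needs at least $\log_{40}\frac{n+1}2$ examples.*

*(b) There are countable classes of pseudo-dimension at most 9 for which no finite sample size suffices, even over distributions whose games have exact equilibria.*

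A non-convex rule can be made to reward a player for being in the middle of three. We use this reward to hold three players together at one point of the plane. A second kind of user pushes the group along a vector field. The field has a hidden resting place, and a small sample suggests many others that look the same. Proofs of the lemmas are in Appendix B.

### 4.1 A field with a hidden resting place

Let $L=200(n+2)$ and $\chi(r)=\min\{1,\max\{0,1-r\}\}$. For a matching $M\subseteq[n+1]\times[n]$, define
$$\psi_M(r_1,r_2)=\sum_{(\ell,\ell')\in M}\chi(r_1-\ell)\chi(r_2-\ell')-\sum_{\ell=0}^n\chi(r_1-\ell-1)\chi(r_2-\ell)+\tfrac12\chi(r_1)\chi(r_2).$$
For $a\in\mathbb R^2$, let $V_M(a)$ be the unit vector at angle $\frac{5\pi}4-2\pi\psi_M(a/200)$.

From now on $M$ has $n$ edges, so it misses exactly one vertex $\ell^*\in[n+1]$. A *thinning* $M'$ of $M$ deletes each edge independently with probability $1/40$. Let $\square(a)$ be the unit square centered at $a$, and put
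$$W(a,b)=\int_{\square(a)\cap\square(b)}\mathbb E_{M'}V_{M'}(q)\,dq .$$

**Lemma 5.** *Let $a\in[0,L]^2$ with $a_1/200\notin(\ell^*,\ell^*+1)$. Some $\vec e\in\{(\pm1,0),(0,\pm1)\}$ satisfies $a+\vec e\in[0,L]^2$ and $\langle W(a,a),\vec e\,\rangle\ge1/2$.*

### 4.2 The game

Fix $k$ with $\kappa=2w_k-w_{k-1}-w_{k+1}>0$. Since $w_{k-1}\ge w_k$, we also have $w_k>w_{k+1}$. All labels are $0$. We give $k-2$ players the single hypothesis $0$, and $N-k-1$ players the single hypothesis $1$. The three remaining *active* players, numbered $1,2,3$, predict in $(0,1)$. They therefore share the ranks $k-1,k,k+1$.

An active player $i$ has one hypothesis $h_{i,a}$ for each *location* $a$ in the grid $\mathcal G=10^{-6}\mathbb Z^2\cap[0,L]^2$. An instance assigns a *key* to every pair $(i,a)$. The prediction of $h_{i,a}$ is $r/(3|\mathcal G|+1)$ if its key is the $r$-th smallest distinct key, so smaller keys are better.

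There are two kinds of instances. Their components are independent and, apart from $M'$, uniform.

- A *centering* instance consists of $c\in\{1,2\}$, $\zeta\in\{\pm1\}$ and $\xi_1,\xi_2,\xi_3\in[-\frac12,\frac12]$. The key of $(i,a)$ is $\zeta(a_c+\xi_i)$.
- A *steering* instance consists of $c$ and $\zeta$ as above, a number $\xi\in[-1,1]$, an offset $o\in[0,1)^2$, a thinning $M'$, and an assignment of the active players to three roles. Let $q=q(a)$ be the point of $o+\mathbb Z^2$ with $a\in q+[-\frac12,\frac12)^2$. The *bystander* has key $-\infty$. The two *duelists* have the lexicographically ordered keys
$$\big(\zeta q_1,\ \zeta q_2,\ \xi-V_{M'}(q)_c\,a_c\big)\qquad\text{and}\qquad\big(\zeta q_1,\ \zeta q_2,\ -V_{M'}(q)_c\,a_c\big).$$

The distribution $\mathcal D_M$ draws a steering instance with probability $\mu$, and a centering instance otherwise. The instance domain contains these tuples for all matchings $M'$, so the classes do not depend on $M$.

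**Lemma 6.** *Each class has pseudo-dimension at most 9.*

The next lemma applies to every mixed profile, however asymmetric or spread out. Let $\eta=1/120$.

**Lemma 7.** *There are $\mu\in(0,1)$ and $\gamma>0$, depending only on $w$, and a map $\mathbf p\mapsto\hat a\in[0,L]^2$, not depending on $M$, with the following property. For every $\mathbf p$ and every $b=\hat a+t\in\mathcal G$ with $\|t\|\le1/48$, some active player gains at least*
$$\gamma\big(\eta\langle W(\hat a,\hat a),t\rangle-3\|t\|^2\big)$$
*by deviating to $b$.*

**Lemma 8.** *If $M$ is uniform among matchings with $n$ edges, any algorithm given $m$ examples from $\mathcal D_M$ identifies $\ell^*$ with probability at most $40^m/(n+1)$.*

*Proof of Theorem 2.* Put $\epsilon_0=\gamma\eta^2/100$. Suppose that $\hat a_1/200\notin(\ell^*,\ell^*+1)$. Take $\vec e$ from Lemma 5, and let $b\in\mathcal G$ be within $10^{-6}$ of $\hat a+\frac\eta{12}\vec e$. By Lemma 7, some player gains at least
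$$\gamma\Big(\eta\big(\tfrac\eta{24}-10^{-6}\big)-3\big(\tfrac\eta{12}+10^{-6}\big)^2\Big)\ge\frac{\gamma\eta^2}{50}>\epsilon_0 .$$
Hence every $\epsilon_0$-NE reveals $\ell^*=\lfloor\hat a_1/200\rfloor$. Lemmas 6 and 8 now give (a).

For (b), index the hypotheses by all nonnegative points of $10^{-6}\mathbb Z^2$, and make $n$ a component of the instance. On an instance with parameter $n$, the location $a$ behaves like $(\min\{a_1,L\},\min\{a_2,L\})$. The proof of Lemma 6 still applies. Each $\mathcal D_M$ induces the finite game of part (a) with duplicated strategies, so the bound in (a) holds for every $n$. ∎

**Corollary 1.** *A rule is learnable if and only if it is convex.*

## 5 Discussion

The proof of Theorem 1 uses the scores only through Lemma 1(a) and the absence of ties. It therefore remains valid if each user applies a separate increasing transformation to each player's error, provided that the learner can observe or simulate these transformations. With $w=(1,0,\dots,0)$, this covers random-utility choice such as the multinomial logit, with a bound that does not depend on the noise level.

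The classification concerns the worst case over classes of a given dimension, which is the setting of [1]. The hard classes are artificial. For classes such as linear predictors, comparisons between hypotheses have bounded VC dimension, and uniform convergence handles every rule.

Our results are statistical, and the algorithm takes exponential time as stated. We have not shown that its exponents in $N$ and $1/\epsilon$ are necessary. Whether the rate $d/\epsilon^2$ is attainable under the closest-prediction rule with three or more players remains open.

## A Omitted proofs from Section 3

**Proof of Lemma 1.** (a) Suppose that finitely many hypotheses shatter a set of users. For each of these users, the event $e_j(z,h)<e_i(z,g)$ reads $|h(x)-y|\le t$ or $|h(x)-y|<t$, where neither $t$ nor the type of inequality depends on $h$. In the strict case, replace $t$ by the largest error below $t$ among the shattering hypotheses. The resulting triples $(x,y,t)$ are shattered by the class in (F1).

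(b) Against a pure profile, $u_i$ is a 1-Lipschitz function of $\sum_{j\ne i}\mathbf 1[e_j(z,h_j)<e_i(z,g)]$. For fixed $g$, the $j$-th term ranges over $\mathcal B_{ji}(g)$. For fixed $h_j$, its complement ranges over $\mathcal B_{ij}(h_j)$. In both cases (F2) and (F3) give the bound $\rho$. Passing to mixed profiles takes convex combinations, which preserves the bound. ∎

**Claim A.1.** *Let $(Y_a)$ be a finite family of random variables with $\mathbb Ee^{\theta(Y_a-2\rho)}\le e^{\theta^2/(2m)}$ for all $\theta>0$. With probability at least $1-\delta/(4N)$, we have $\mathbb E_{a\sim\nu}Y_a\le\Delta$ for every $\nu$ whose divergence from the uniform distribution is at most $NK$.*

*Proof.* Put $K'=NK+\ln(4N/\delta)$ and $\theta=\sqrt{2mK'}$. By Markov's inequality, with the stated probability the uniform average of $e^{\theta(Y_a-2\rho)}$ is at most $(4N/\delta)e^{\theta^2/(2m)}$. Then (F5) gives $\mathbb E_\nu Y_a\le2\rho+K'/\theta+\theta/(2m)=\Delta$. ∎

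**Proof of Lemma 2.** For each $i$, consider the two families, indexed by $s$,
$$\sup_g\,(\pi_i-\pi_i^{\mathcal S_{-s}})(g,\mathbf p^s)\qquad\text{and}\qquad\sup_g\,(\pi_i^{\mathcal S_s}-\pi_i)(g,\mathbf p^*).\tag{1}$$
In each expression the profile is independent of the half on which it is evaluated. Conditioning on the profile, Lemma 1(b), (F3) and (F4) verify the hypothesis of Claim A.1. So with probability at least $1-\delta/2$, all $2N$ families have $\nu$-average at most $\Delta$ for every admissible $\nu$. Fix a sample with this property.

Now fix $i$ and $g$, and let
$$Y_s=\sup_{\mathbf p}\,(\pi_i^{\mathcal S_{-s}}-\pi_i^{\mathcal S_s})(g,\mathbf p)=\sup_{\mathbf p}\frac1m\sum_ts_t\big(u_i(z_{t,-};g,\mathbf p)-u_i(z_{t,+};g,\mathbf p)\big).$$
By Lemma 1(b), $\mathbb E_{\nu_0}Y_s\le2\rho$. Flipping one sign changes $Y_s$ by at most $2/m$. Thus (F4) and (F5), with $\theta$ as in Claim A.1, give $\mathbb E_\nu Y_s\le\Delta$ for every admissible $\nu$. This bound holds for every sample and every $g$, so no union bound over $g$ is needed.

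Combining it with the first family in (1), we get
$$\mathbb E_\nu\,\pi_i(g,\mathbf p^s)\le\mathbb E_\nu\,\pi_i^{\mathcal S_s}(g,\mathbf p^s)+2\Delta\qquad\text{for all }i,g.$$
The left side of the lemma is therefore at most $\mathbb E_\nu\operatorname{Gap}^{\mathcal S_s}(\mathbf p^s)+2N\Delta$. By the choice of $\mathbf p^s$ and the second family in (1),
$$\mathbb E_\nu\operatorname{Gap}^{\mathcal S_s}(\mathbf p^s)\le\mathbb E_\nu\operatorname{Gap}^{\mathcal S_s}(\mathbf p^*)+\alpha\le\operatorname{Gap}(\mathbf p^*)+N\Delta+\alpha.\qquad∎$$

**Proof of Lemma 3.** If $w$ is affine, then $u_i$ is a constant plus a sum of terms, each linear in the strategy of one rival. Hence $\pi_i(g,\mathbf p^{\nu_0})=\mathbb E_{\nu_0}\pi_i(g,\mathbf p^s)$.

For general convex $w$, set
$$\beta=\frac\alpha{6N},\qquad \Lambda=10Nd\,\lceil\beta^{-2}\rceil\ln\frac{2C}\beta,\qquad\lambda=\frac\alpha{4\Lambda},\qquad K=\frac{\ln N!}\lambda .$$

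*Step 1: Choosing the weights.* Let $\omega=(z,\xi_1,\dots,\xi_N)$, where $z$ is a random user and the $\xi_j$ are independent and uniform on $(0,1]$. Let $Q_j^s(\omega)$ be the least score $q$ with $\Pr_{h\sim p_j^s}[e_j(z,h)\le q]\ge\xi_j$. Let $\sigma^s(\omega)$ list the players in increasing order of $Q^s_j(\omega)$. There are no ties, because of $\tau$.

Let $\Psi(\nu)$ be the Shannon entropy of $\sigma^s(\omega)$ under $s\sim\nu$, averaged over $\omega$. It is continuous in $\nu$ and lies in $[0,\ln N!]$. Choose $\nu$ to minimize
$$\Psi(\nu)+\lambda\,\mathrm{KL}(\nu\|\nu_0).$$
Comparison with $\nu_0$ shows that $\nu$ is admissible.

Let $c=c(s)$ be any function with at most $e^\Lambda$ values, and let $\nu_c$ be $\nu$ conditioned on the value of $c$. The chain rule gives $\mathbb E_c\mathrm{KL}(\nu_c\|\nu_0)\le\mathrm{KL}(\nu\|\nu_0)+\Lambda$. Comparing $\nu$ with each $\nu_c$ and averaging, we bound a conditional mutual information:
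$$I\big(\sigma^s(\omega);c(s)\mid\omega\big)=\Psi(\nu)-\mathbb E_c\Psi(\nu_c)\le\lambda\Lambda=\alpha/4.\tag{2}$$

*Step 2: Describing who beats a deviation.* Fix $i$ and $g$. For $j\ne i$, let $F_j^s(z)=\Pr_{h\sim p^s_j}[e_j(z,h)<e_i(z,g)]$, and define
$$B^s(\omega)=\{j\ne i:\xi_j\le F_j^s(z)\}=\{j\ne i:Q_j^s(\omega)<e_i(z,g)\}.$$
Call a set a *prefix* of an order if it is an initial segment after player $i$ is deleted. The set $B^s(\omega)$ is always a prefix of $\sigma^s(\omega)$.

The function $F_j^s$ is a mixture of members of $\mathcal B_{ji}(g)$. The average of $\lceil\beta^{-2}\rceil$ independent draws from this mixture has expected $L^1$ distance at most $\beta/2$ from $F_j^s$. Fix draws that achieve this distance, and round each of them to a fixed cover of radius $\beta/2$ given by (F2). We obtain a function $\hat F^s_j$ within $\beta$ of $F_j^s$.

The tuple $c(s)=(\hat F_j^s)_{j\ne i}$ takes at most $e^\Lambda$ values. The set $\hat B^s(\omega)=\{j\ne i:\xi_j\le\hat F_j^s(z)\}$ is determined by $\omega$ and $c(s)$, and $\Pr[\hat B^s\ne B^s]\le N\beta$.

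*Step 3: The sets are almost nested.* Draw $s,s'\sim\nu$ independently. Let $P_1$ be the law of $(\omega,c(s),\sigma^s(\omega))$, and $P_0$ the law of $(\omega,c(s),\sigma^{s'}(\omega))$. By (2), $\mathrm{KL}(P_1\|P_0)\le\alpha/4$.

Let $E$ be the event that $\hat B^s$ is not a prefix of the order in the third coordinate. Then $P_1(E)\le N\beta$. Applying (F5) to $-\mathbf 1_E$ gives $(1-1/e)P_0(E)\le\alpha/4+N\beta$. Therefore
$$\Pr\big[B^s(\omega)\text{ is not a prefix of }\sigma^{s'}(\omega)\big]\le2(\alpha/4+N\beta)+N\beta=\alpha.\tag{3}$$

*Step 4: Convexity.* Put $f(B)=w_{1+|B|}$. Then
$$f(B)=w_1+(w_2-w_1)|B|+\sum_{k=1}^{N-2}(w_k-2w_{k+1}+w_{k+2})\,(|B|-k)_+ ,\tag{4}$$
and the coefficients in the sum are nonnegative.

Fix $\omega$ and $s'$, and let $J_k$ be the first $k$ rivals in $\sigma^{s'}(\omega)$. Every set $B$ satisfies $(|B|-k)_+\le|B\setminus J_k|$, with equality for prefixes. For a random set, $\mathbb E|B|$ and $\mathbb E|B\setminus J_k|$ depend only on the marginals $\Pr[j\in B]$. By (4), a random prefix thus maximizes $\mathbb Ef$ among all random sets with the same marginals.

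Let $\tilde B^s=B^s$ if this set is a prefix of $\sigma^{s'}(\omega)$, and $\tilde B^s=\emptyset$ otherwise. Draw $s_j\sim\nu$ independently for $j\neq i$, and let
$$B^\perp=\{j:j\in B^{s_j}\},\qquad\tilde B^\perp=\{j:j\in\tilde B^{s_j}\}.$$
The set $\tilde B^\perp$ is contained in $B^\perp$ and has the same marginals as the random prefix $\tilde B^s$. Since $f$ is nonincreasing and takes values in $[0,1]$,
$$\mathbb Ef(B^\perp)\le\mathbb Ef(\tilde B^\perp)\le\mathbb Ef(\tilde B^s)\le\mathbb Ef(B^s)+\Pr[\tilde B^s\ne B^s].$$

Now average over $\omega$ and $s'$. Given $z$, the events $j\in B^\perp$ are independent and have probabilities $\mathbb E_\nu F_j^s(z)$, so the left side becomes $\pi_i(g,\mathbf p^\nu)$. Likewise, $\mathbb Ef(B^s)$ becomes $\mathbb E_\nu\pi_i(g,\mathbf p^s)$. By (3), the last term is at most $\alpha$. The distribution $\nu$ was chosen before $i$ and $g$, which proves the lemma. ∎

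**Proof of Lemma 4.** Condition on the first $2m$ examples. For $\mathbf s=(s_1,\dots,s_N)$, let $\mathbf p^{\mathbf s}=(p_j^{s_j})_j$. By Lemma 1(b), (F3) and (F4), Claim A.1 applies to each of the $2N$ families $\sup_g\pm(\pi_i-\pi_i^{\mathcal S'})(g,\mathbf p^{\mathbf s})$, indexed by $\mathbf s$.

For admissible $\nu$, the product $\nu^{\otimes N}$ has divergence at most $NK$ from the uniform distribution. True and empirical payoffs against $\mathbf p^\nu$ are the $\nu^{\otimes N}$-averages of those against $\mathbf p^{\mathbf s}$. Hence, with probability at least $1-\delta/2$, we have $|(\pi_i-\pi_i^{\mathcal S'})(g,\mathbf p^\nu)|\le\Delta$ for all $i$, all $g$ and all admissible $\nu$. Take suprema over $g$ and sum over $i$. ∎

## B Omitted proofs from Section 4

**Proof of Lemma 5.** Away from integer coordinates, each partial derivative of $\psi_M$ is a sum of at most one term in $[-1,0]$ and one term in $[0,1]$. So $V_M$ is $(2\pi/200)$-Lipschitz with respect to the $\ell_1$ distance.

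The term of an edge $(\ell,\ell')$ is an integer unless $r_1\in(\ell,\ell+1)$ or $r_2\in(\ell',\ell'+1)$. At any given point, therefore, at most two edges affect $V_M$. It follows that $\|\mathbb EV_{M'}(q)-V_M(q)\|\le2\cdot\frac2{40}=0.1$ for every $q$.

Obtain $a'$ from $a$ by replacing each coordinate that is at distance less than 1 from $0$ or $L$ with that endpoint. Every point of $\square(a)$ is within $\ell_1$ distance 3 of $a'$. Hence
$$\|W(a,a)-V_M(a')\|\le0.1+6\pi/200<0.2 .$$
Since $\cos(\pi/4)-0.2>1/2$, it suffices to find an axis direction within angle $\pi/4$ of $V_M(a')$ that does not point out of the box at $a'$. If $a'$ is interior, all four directions are available. The boundary cases are as follows, with $r=a'/200$ and angles taken modulo $2\pi$.

| Position of $a'$ | $\psi_M(r)$ | Angle of $V_M(a')$ | Direction |
|---|---|---|---|
| top side | $0$ | $5\pi/4$ | down |
| right side | $0$ | $5\pi/4$ | left |
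| origin | $-1/2$ | $\pi/4$ | right |
| rest of left side | $-\frac12\chi(r_2)$ | $[5\pi/4,9\pi/4]$ | down or right |
| rest of bottom side | $\frac12\chi(r_1)-\chi(r_1-\ell^*)$ | $[\pi/4,5\pi/4]$ | up or left |

In the last row $a'_1=a_1$, so $\chi(r_1-\ell^*)$ is an integer by assumption. ∎

**Proof of Lemma 6.** Fix an active player $i$, an instance $x$ and a threshold $r$. The set $\{a:h_{i,a}(x)>r\}$ consists of the locations whose keys exceed some fixed key.

For a centering instance, membership is decided by one comparison of $a_c$ with a constant. For a bystander, it does not depend on $a$. For a duelist, the keys of different cells do not interleave, so at most one cell is split. Membership is then decided by comparing the coordinates of $a$ with the four sides of one cell, and $a_c$ with one further constant.

Ten instances thus involve at most 50 comparisons of a coordinate with a constant. These cut the plane into at most $26^2<2^{10}$ rectangles, so ten instances cannot be pseudo-shattered. ∎

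**Proof of Lemma 7.** Throughout, $\operatorname{clip}$ denotes truncation to $[-\frac12,\frac12]$.

*Step 1: Payoffs.* Let the active players be at $a^1,a^2,a^3$. Let $\mathrm{Mid}_{i,c}$ be the probability that $a^i_c+\xi_i$ is the median of the three perturbed coordinates. After averaging over $\zeta$ and $c$, a centering user pays player $i$
$$\tfrac12(w_{k-1}+w_{k+1})+\tfrac\kappa4\sum_c\mathrm{Mid}_{i,c}.$$

Next, consider duelists at $a$ and $b$. If $q(a)\ne q(b)$, the sign $\zeta$ makes each of them win with probability $1/2$. If $q(a)=q(b)=q$, the one at $a$ wins with probability $\frac12+\frac12V_{M'}(q)_c(a_c-b_c)$, in either role. The point $q(a)$ is uniform on $\square(a)$, and up to a null event, $q(b)=q(a)$ exactly when $q(a)\in\square(b)$. The overall winning probability is therefore $\frac12+\frac14T(a,b)$, where
$$T(a,b)=\langle W(a,b),a-b\rangle=-T(b,a).$$

Given a steering user, each pair of players duels with probability $1/3$. Choose $\mu\in(0,1)$ such that $\gamma=(1-\mu)\kappa/4$ satisfies $\mu(w_k-w_{k+1})/12=\gamma\eta/2$. The payoff of player $i$ is then a constant plus $\gamma U_i$, where
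$$U_i=\sum_c\Big(\mathrm{Mid}_{i,c}-\frac13\Big)+\frac\eta2\sum_{j\ne i}T(a^i,a^j).$$
Since $U_1+U_2+U_3=0$, the average gain of the three players from deviating to $b$ is $\frac\gamma3\sum_iU_i(b,\mathbf p_{-i})$.

*Step 2: Symmetrization.* Let $A$ be a location drawn from $(p_1+p_2+p_3)/3$. From now on, let $\xi$ be independent and uniform on $[-\frac12,\frac12]$. Let $F_c$ be the distribution function of $A_c+\xi$. It is the average of the analogous functions $F_{1,c},F_{2,c},F_{3,c}$ of the three players. By concavity of $r(1-r)$,
$$\sum_{j\ne j'}F_{j,c}(1-F_{j',c})=9F_c(1-F_c)-\sum_jF_{j,c}(1-F_{j,c})\ge6F_c(1-F_c).$$
Evaluated at a point, the left side is the sum over $i$ of the probability that the point lies between the perturbed coordinates of $i$'s two rivals. Hence
$$\frac13\sum_iU_i(b,\mathbf p_{-i})\ge\sum_c\Gamma_c(b_c)+\eta\,\mathbb ET(b,A),\qquad\text{where }\ \Gamma_c(r)=\frac16-2\,\mathbb E_\xi\Big(F_c(r+\xi)-\frac12\Big)^2.\tag{5}$$

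We have $F_c(r)=\frac12+\mathbb E\operatorname{clip}(r-A_c)$. Let $\hat a_c\in[0,L]$ be the least solution of $F_c(\hat a_c)=\frac12$. The point $\hat a$ depends only on $\mathbf p$. Put $R=A-\hat a$, $Y_c=\operatorname{clip}(R_c)$ and $v_c=\mathbb EY_c^2$. By the choice of $\hat a$, $\mathbb EY=0$.

*Step 3: The centering term.* Let $\phi(r)=F_c(\hat a_c+r)-\frac12=\mathbb E\operatorname{clip}(r-R_c)$. This function is nondecreasing and 1-Lipschitz, and $\phi(0)=0$. Thus $\phi(r)^2\le r\phi(r)$. For real $r$ and $\bar r=\min\{|r|,1\}$, direct integration gives
$$\mathbb E_\xi[\xi\operatorname{clip}(\xi-r)]=\frac1{12}-\frac{\bar r^2}4+\frac{\bar r^3}6\le\frac{1-\bar r^2}{12}.$$
Consequently $\Gamma_c(\hat a_c)\ge\frac16-2\,\mathbb E[\xi\phi(\xi)]\ge v_c/6$.

The quantity $\operatorname{clip}(\frac12-R_c)+\operatorname{clip}(-\frac12-R_c)$ equals $-Y_c$ when $|R_c|\le\frac12$, and differs from $-Y_c$ by at most $\frac12$ otherwise. The latter case has probability at most $4v_c$. Since $\mathbb EY_c=0$, we get $|\phi(\frac12)+\phi(-\frac12)|\le2v_c$. Therefore
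$$|\Gamma_c'(\hat a_c+r)|=2\big|\phi(r+\tfrac12)^2-\phi(r-\tfrac12)^2\big|\le2\big|\phi(r+\tfrac12)+\phi(r-\tfrac12)\big|\le4|r|+4v_c .$$
Integrating and using $|t_c|\le1/48$, we obtain
$$\Gamma_c(b_c)\ge v_c/12-2t_c^2.\tag{6}$$

*Step 4: The steering term.* Write $W_0=W(\hat a,\hat a)$. We claim that
$$|T(b,A)-\langle W_0,t-Y\rangle|\le10\,(\|t\|^2+\|Y\|^2).\tag{7}$$

Suppose first that $R=Y$, so that $b-A=t-Y$. The symmetric difference of $\square(b)\cap\square(A)$ and $\square(\hat a)$ has area at most $2\|t\|_1+2\|Y\|_1$. This area bounds $\|W(b,A)-W_0\|$. The left side of (7) is thus at most $2\sqrt2(\|t\|+\|Y\|)^2$, which suffices.

If $R\ne Y$, then $\|Y\|^2\ge1/4$. We always have $|T|\le\sqrt2$, since $W(b,A)=0$ when the two squares are disjoint. Also $|\langle W_0,t-Y\rangle|\le1$. The left side is therefore below $10/4$, and (7) follows.

Taking expectations in (7) gives $\mathbb ET(b,A)\ge\langle W_0,t\rangle-10\|t\|^2-10(v_1+v_2)$. Substitute this and (6) into (5). The terms in $v_1+v_2$ cancel because $10\eta=1/12$, leaving
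$$\frac13\sum_iU_i(b,\mathbf p_{-i})\ge\eta\langle W_0,t\rangle-3\|t\|^2 .$$
Some active player gains at least the average. ∎

**Proof of Lemma 8.** Give the algorithm $m$ independent thinnings of $M$. From these it can simulate a sample from $\mathcal D_M$, since no other component of an instance depends on $M$.

All matchings with $n$ edges that contain the observed edges have the same likelihood. By symmetry, $\ell^*$ is conditionally uniform among the vertices of $[n+1]$ that no observed edge covers. There are $1+J$ such vertices, where $J\sim\mathrm{Bin}(n,40^{-m})$ counts the edges deleted in every thinning. The success probability is therefore at most
$$\mathbb E\,\frac1{1+J}=\frac{1-(1-40^{-m})^{n+1}}{(n+1)\,40^{-m}}\le\frac{40^m}{n+1}.\qquad∎$$
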